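# Limits of Randomization Inference for Carryover Effects in Short Panels with Autoregressive Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Picchetti (2026) gives finite-sample tests of hypotheses that fix an entire impulse-response path, in panels where the instrument is a first-order autoregression with innovations exchangeable across units. I determine how far this guarantee extends to the hypothesis of no carryover, which sets lagged effects to zero and leaves the contemporaneous response unspecified. There are $N$ units and a fixed number $T\ge2$ of periods, and the true persistence is nonzero. If the response is unrestricted, no valid test has power above its level at any population with independent continuous innovations and a one-to-one first stage, even when the persistence is known. If the reduced-form response is Hölder with known exponent $s$ and known constant, I find the order of the smallest detectable linear first-lag effect, for alternatives with i.i.d. smooth, light-tailed innovations. It is $N^{-1/2}$ if and only if $s\ge 1/(2T)$. Below this threshold it is $N^{-(T+1)s/(2s+1)}$ when the persistence is known, and is larger by the factor $(\log N)^{s/(2s+1)}$ when it is not. These rates are attained by a test that is valid in finite samples.

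## 1 Introduction

Dynamic causal effects are often estimated with a persistent shock, such as weather, as the instrument. The first question put to such estimates is whether there are any dynamics at all: does past treatment affect the outcome once current treatment is held fixed?

This paper concerns short panels in which $Z_{i,t}=\rho_0Z_{i,t-1}+\varepsilon_{i,t}$ and the innovations are exchangeable across units in each period. Picchetti (2026) shows that a null which fixes the effects at all lags can then be tested in finite samples, without knowing $\rho_0$ or the law of the innovations. The null of *no carryover* is not of this kind, because it leaves the contemporaneous response free. Nor can it be read off a single local projection. By Proposition 2 of that paper, with constant coefficients and no lagged effects, the filtered horizon-one estimand equals $\rho_0$ times the contemporaneous effect.

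If the instrument is known to be white noise, there is no difficulty: one permutes its past values and holds its current value fixed. With persistence, permuting past innovations also moves the current instrument. I ask what any valid test can achieve in that case.

Theorem 1 shows that, without a restriction on the contemporaneous response, valid tests are powerless whenever $\rho_0\ne0$, the innovations are independent and continuous, and the first stage is one-to-one. I therefore let the reduced-form response be Hölder with a known exponent $s\in(0,1]$ and a known constant. The alternatives are linear with one lag, and have nonzero persistence and i.i.d. innovations with a smooth, light-tailed density. For fixed $T$, Theorems 2–4 show that the smallest detectable average lagged effect has the following order.

| | $s<1/(2T)$ | $s\ge 1/(2T)$ |
|---|---|---|
| Persistence known | $(1/N^{T+1})^{s/(2s+1)}$ | $N^{-1/2}$ |
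| Persistence unknown | $(\log N/N^{T+1})^{s/(2s+1)}$ | $N^{-1/2}$ |

The length of the panel enters the exponent because the recovered innovations can be assembled into $N^T$ instrument paths, any of which a unit could have received. Paths with very different pasts end within about $N^{-T}$ of each other. Over that distance the response varies by at most order $N^{-Ts}$, which equals the sampling error at $s=1/(2T)$. A test that remains valid without the autoregressive structure needs $s\ge1/2$ for the same rate (Proposition 1).

**Related work.** The framework is that of Picchetti (2026), which continues the design-based analysis of Bojinov and Shephard (2019). Conditional randomization tests of non-sharp nulls are developed by Athey et al. (2018). Liu and Zhong (2026) and Zeng et al. (2026) give exact tests for carryover in switchback experiments. There the treatment is binary, and the design allows its past to be redrawn with its present held fixed.

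No carryover is a conditional independence hypothesis. Such hypotheses admit exact tests when the design is fully known (Candès et al., 2018) and are untestable when it is unrestricted (Shah and Peters, 2020). Theorem 1 shows that a linear design with a known coefficient is still on the untestable side. Its proof adapts the ghost-sample argument of Kim et al. (2022). Neykov et al. (2021), Kim et al. (2022) and Chen et al. (2026) study tests under smoothness conditions that compare observed units with nearby conditioning values. The threshold $1/2$ in Proposition 1 is the counterpart of the one in Robins et al. (2009). To my knowledge, the threshold $1/(2T)$, the rates below it and the logarithmic cost of unknown persistence are new.

The test combines recentered instruments (Borusyak and Hull, 2023), an allowance for worst-case bias (Armstrong and Kolesár, 2021) and the $p$-value of Berger and Boos (1994). That recombining observations sharpens estimates of the law of a sum goes back at least to Frees (1994). The logarithm in the lower bound comes from a second-moment argument of the kind in Ingster and Suslina (2003).

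Section 2 describes the framework. Section 3 gives the lower bounds, Section 4 gives the test, and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework

### 2.1 Potential outcomes

There are $N\ge2$ units and $T\ge2$ periods. The data are the instruments, treatments and outcomes $\{Z_{i,0:T},X_{i,1:T},Y_{i,1:T}\}_{i=1}^N$. Potential quantities and the initial conditions $Z_{i,0}$ are nonrandom.

**Assumption 1 (No spillovers, no anticipation, exclusion).** *For all $i$ and $t$, $X_{i,t}=X_{i,t}(Z_{i,t})$ and $Y_{i,t}=Y_{i,t}(X_{i,1:t})$.*

This combines Assumptions 1 and 2 of Picchetti (2026). I do not impose linearity under the null. The *reduced form* is
$$y_{i,t}(z_{1:t})=Y_{i,t}\big(X_{i,1}(z_1),\dots,X_{i,t}(z_t)\big).$$

### 2.2 Assignment mechanism

**Assumption 2 (AR(1) mechanism).** *For some $\rho_0$ in a known compact set $\mathcal R$, $Z_{i,t}=\rho_0Z_{i,t-1}+\varepsilon_{i,t}$. Given all instruments before period $t$, $\varepsilon_{i,t}$ has mean zero and variance $\sigma^2_{i,t}\in(0,\infty)$.*

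**Assumption 3 (Randomization hypothesis).** *For all permutations $\sigma_1,\dots,\sigma_T$ of $[N]$, the array $(\varepsilon_{\sigma_t(i),t})$ has the same law as $(\varepsilon_{i,t})$.*

These are Assumptions 5 and 6 of that paper, with its cross-sectional group. A *population* is a choice of potential quantities, initial conditions, $\rho_0$ and innovation law that satisfies Assumptions 1–3. The *orbit* of an array is the set of its within-period permutations.

**Definition 1 (Recombined paths).** For a candidate $\rho$, let $\varepsilon_{i,t}(\rho)=Z_{i,t}-\rho Z_{i,t-1}$. For $2\le t\le T$ and $a=(a_1,\dots,a_t)\in[N]^t$, let
$$v_a=\sum_{k=1}^{t-1}\rho^{t-1-k}\varepsilon_{a_k,k}(\rho),\qquad u_a=\rho v_a+\varepsilon_{a_t,t}(\rho).$$

These are the last two values of the path that starts at zero and takes its period-$k$ innovation from unit $a_k$. Unit $i$'s own path is $\mathbf i=(i,\dots,i)$, for which $u_{\mathbf i}=Z_{i,t}-\rho^tZ_{i,0}$ and $v_{\mathbf i}=Z_{i,t-1}-\rho^{t-1}Z_{i,0}$.

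### 2.3 Null and alternative hypotheses

Fix $s\in(0,1]$ and $L>0$. Let $\omega(x)=L\max\{x^s,x\}$, and let $\mathcal H$ be the set of functions $h:\mathbb R\to\mathbb R$ with $|h(x)-h(x')|\le\omega(|x-x'|)$ for all $x,x'$.

**Definition 2 (No carryover).** $\mathbb H_0$ states that, for all $i$ and $t$, $Y_{i,t}(x_{1:t})$ depends only on $x_t$, so that $y_{i,t}$ depends only on $z_t$. $\mathbb H_0(s,L)$ states in addition that every $y_{i,t}$ belongs to $\mathcal H$.

The responses may differ across units and periods. A test, possibly randomized, has *level* $\alpha\in(0,1)$ for a hypothesis if it rejects with probability at most $\alpha$ at every population that satisfies it.

To measure power, fix $\rho_*\neq0$, $B>1$, and a bounded positive density $f$. Suppose that $f$ has mean zero, that $\int e^{c|x|}f(x)\,dx<\infty$ for some $c>0$, and that $\log f$ has a bounded second derivative. Normal and logistic densities qualify.

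**Definition 3 (Linear carryover).** $\mathcal A(\delta)$ is the set of populations in which $\rho_0=\rho_*$, the innovations are i.i.d. with density $f$, and
$$y_{i,T}(z_{1:T})=\mu_i+\lambda_iz_T+d_iz_{T-1},\qquad \Big|\frac1N\sum_id_i\Big|\ge\delta,$$
where $|Z_{i,0}|$, $|\lambda_i|$, $|d_i|$ and $N^{-1}\sum_ie^{|\mu_i|}$ are at most $B$.

In the linear model of Picchetti (2026) with one lag, $d_i=\beta_{i,T,1}\pi_{i,T-1}$. The persistence is *known* if $\mathcal R=\{\rho_*\}$. It is *unknown* if $\mathcal R$ is an interval of positive length containing $\rho_*$, which covers $\mathcal R=[-1,1]$ with a unit root. Put $\ell_N=1$ in the first case and $\ell_N=\log N$ in the second, and define
$$\delta_N=\begin{cases}N^{-1/2},& s\ge 1/(2T),\\[2pt] (\ell_N/N^{T+1})^{s/(2s+1)},& s<1/(2T).\end{cases}\tag{1}$$
All limits are taken as $N\to\infty$ with $T,s,L,\alpha,\rho_*,f,B$ and $\mathcal R$ fixed.

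## 3 Lower Bounds

### 3.1 Unrestricted responses

**Theorem 1 (No power without a restriction on the response).** *Let $\mathcal R=\{\rho_0\}$ with $\rho_0\ne0$, and let a test have level $\alpha$ for $\mathbb H_0$. Then it rejects with probability at most $\alpha$ at every population whose innovations are mutually independent and atomless and whose maps $z\mapsto X_{i,t}(z)$ are one-to-one. This remains true if the level is required only at null populations with mutually independent innovations and infinitely differentiable, compactly supported outcome functions.*

The theorem holds for every $N$ and for lagged effects of any size. If the innovations come from a large generic finite set, the current instrument determines its whole past, so any dynamic response is also a static one. A sample of $N$ units cannot tell such a set from a continuum. Qualitative smoothness is therefore of no help, and a quantitative restriction such as $\mathbb H_0(s,L)$ is needed.

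### 3.2 Hölder responses

**Theorem 2 (Smallest detectable carryover).** *Let the persistence be known or unknown, with $\rho_*\neq 0$, $f$ and $B$ as in Section 2.3. For every $\zeta>0$ there is $c_0>0$ such that, for all large $N$, every test of level $\alpha$ for $\mathbb H_0(s,L)$ has power at most $\alpha+\zeta$ at some population in $\mathcal A(c_0\delta_N)$. That population can be taken to have $X_{i,t}=Z_{i,t}$, $Z_{i,0}=0$ and, with $x_0=0$,*
$$Y_{i,t}(x_{1:t})=Y_{i,t}(\mathbf 0)+c_0\delta_N\,x_{t-1}\qquad\text{for all } i,t .$$

The hard alternative has perfect compliance and a common linear impulse response, so neither weak instruments nor heterogeneous effects drive the bound. Below the threshold, the nulls that imitate it have innovations that are uniform on an orbit, up to an arbitrarily rare centering adjustment. These are the laws on which a permutation test conditions.

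The logarithm arises because the set of pairs of paths that nearly coincide is almost entirely renewed when $\rho$ moves by $1/N$. The data locate $\rho_0$ only to within $N^{-1/2}$. A test must therefore rule out polynomially many nearly orthogonal static explanations of the same data.

**Proposition 1 (Role of the assignment mechanism).**

*(i) Suppose a test has level $\alpha$ under $\mathbb H_0(s,L)$ whenever whole instrument paths are exchangeable across units, autoregressive or not. Then the conclusion of Theorem 2 holds for it with $N^{-2s/(2s+1)}$ in place of $\delta_N$.*

*(ii) Suppose the level is required only at populations in $\mathbb H_0(s,L)$ with mutually independent innovations. Then the conclusion holds with $N^{-(2T+1)s/(2s+1)}$ in place of $\delta_N$.*

By part (i), the gain from $1/2$ to $1/(2T)$ is due to the autoregression. By part (ii), strengthening exchangeability to independence does not remove the threshold: the rate $N^{-1/2}$ is still impossible for $s<1/(4T)$.

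## 4 Randomization Inference for Carryover

### 4.1 Weights, statistic and $p$-value

The test contrasts paths that end close together but were on opposite sides of zero one period earlier. Fix a candidate $\rho$, use paths $a\in[N]^T$, and write $\operatorname{av}$ for the average over them. The bandwidth is
$$\eta=N^{-1/2}\ \text{ if } s\ge 1/(2T),\qquad \eta=\delta_N^{1/s}\ \text{ if } s<1/(2T).$$
Let $\Lambda(x)=(1-|x|)_+$. The functions $\Lambda_k(u)=\Lambda(u/\eta-k)$, $k\in\mathbb Z$, sum to one and serve as bins for $u$. The functions $\chi^\pm(v)=\Lambda(v\mp2)$ mark high and low values of $v$. Define
$$n_k^\pm=\sum_a\Lambda_k(u_a)\chi^\pm(v_a),\qquad \psi_k^\pm=\frac{\Lambda(k\eta)\,n_k^\mp}{1+n_k^++n_k^-},$$
$$w_a=\sum_k\Lambda_k(u_a)\big\{\psi_k^+\chi^+(v_a)-\psi_k^-\chi^-(v_a)\big\}.$$
The effective sample size and the worst-case bias are
$$m=N\operatorname{av}|w_a|=2N^{1-T}\sum_k\psi_k^+n_k^+,\qquad D=N\sup_{h\in\mathcal H}\big|\operatorname{av}\,w_ah(u_a)\big| .$$

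The weights satisfy $|w_a|\le1$ and vanish when $|u_a|>2$. They are positive only if $v_a>1$ and negative only if $v_a<-1$. Each bin is balanced, in that $\psi_k^+n_k^+=\psi_k^-n_k^-$, so $h(u_a)$ may be replaced by $h(u_a)-h(k\eta)$ in the contribution of bin $k$ to $D$. These facts give
$$\operatorname{av}w_a=0,\qquad N\operatorname{av}w_av_a\ge m,\qquad D\le m\,\omega(\eta).\tag{2}$$

The statistic, its variance bound and the $p$-value at $\rho$ are
$$S=\sum_iw_{\mathbf i}Y_{i,T},\qquad V=\frac{2m}{N}\sum_i\big\{|Y_{i,T}|+\omega(|u_{\mathbf i}|+2)\big\}^2,\qquad p(\rho)=\min\Big\{1,\frac{V}{(|S|-D)^2}\Big\},$$
with $p(\rho)=1$ when $|S|\le D$.

Let $\hat r(\rho)$ be the sample correlation across units between $\varepsilon_{i,T}(\rho)$ and $Z_{i,T-1}$, set to zero if undefined. For a fixed $\gamma\in(0,\alpha)$, put
$$\mathcal C=\{\rho\in\mathcal R:(N-1)\hat r(\rho)^2\le1/\gamma\},\qquad \bar p=\gamma+\sup_{\rho\in\mathcal C}p(\rho),$$
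with $\sup\emptyset=0$. The null is rejected when $\bar p\le\alpha$.

### 4.2 Level and power

**Theorem 3 (Finite-sample level).** *At every population satisfying $\mathbb H_0(s,L)$, and for all $N,T\ge2$, $\mathbb P(\bar p\le\alpha)\le\alpha$.*

The proof uses the randomization distribution of $S$ only through bounds on its mean and variance. This is why the missing outcomes need not be imputed.

**Theorem 4 (The lower bound is attained).** *In the setting of Theorem 2, for every $\zeta>0$ there is $K<\infty$ such that, for all large $N$, $\mathbb P(\bar p\le\alpha)\ge1-\zeta$ at every population in $\mathcal A(K\delta_N)$.*

The test depends on $s$, $L$ and $\mathcal R$, but not on $f$ or $B$. Its purpose is to show that Theorem 2 is sharp. I have not tried to optimize its constants or its computation, which involves all $N^T$ paths.

## 5 Conclusion

With a persistent instrument, assumption-free randomization inference does not extend from a fully specified impulse response to the absence of lagged effects. Under a known Hölder bound on the contemporaneous response, linear carryover of the kind in Definition 3 is detectable at the rate (1) and no faster. The smoothness needed for the parametric rate is $1/(2T)$, and unknown persistence changes the rate only below that threshold.

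These rates are sharp under the exchangeability assumption of Picchetti (2026). If validity is required only for independent innovations, my results place the threshold between $1/(4T)$ and $1/(2T)$ and do not determine it.

## References

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177.

Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. *Journal of the American Statistical Association* 113, 230–240.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association* 89, 1012–1016.

Bojinov, I. and Shephard, N. (2019). Time series experiments and causal estimands: exact randomization tests and trading. *Journal of the American Statistical Association* 114, 1665–1682.

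Borusyak, K. and Hull, P. (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91, 2155–2185.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society B* 80, 551–577.

Carlen, E., Lieb, E. H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods and Applications of Analysis* 13. arXiv:math/0508096.

Chen, D., Hore, R. and Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Annals of Mathematical Statistics* 40, 40–50.

Frees, E. W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association* 89, 517–525.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

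Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Annals of Statistics* 50, 3388–3414.

Liu, J. and Zhong, L. (2026). Randomization tests in switchback experiments. arXiv:2602.23257.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Neykov, M., Balakrishnan, S. and Wasserman, L. (2021). Minimax optimal conditional independence testing. *Annals of Statistics* 49, 2151–2177.

Picchetti, P. (2026). Randomization inference for dynamic causal effects in short panels with autoregressive instruments. arXiv:2610.19075.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

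Zeng, Z., Adjaho, C., Bucarey, A., Qin, C., Zhang, R., Hoban, P., Johari, R. and Wager, S. (2026). Sequentially rerandomized switchback experiments. arXiv:2604.02489.

# Appendix

The positive constants $c$ and $C$ may vary between occurrences. They never depend on $N$, $c_0$, $K$ or the particular population. Write $P_\rho$ for the law of the instruments with persistence $\rho$ and i.i.d. innovations of density $f$. It is used only for $\rho$ near $\rho_*$, and hence bounded away from zero.

With $\varepsilon=\varepsilon(\rho_*)$, Taylor's theorem gives
$$\log\frac{dP_{\rho_*}}{dP_\rho}\le(\rho-\rho_*)\sum_{i,t}(\log f)'(\varepsilon_{i,t})Z_{i,t-1}+C(\rho-\rho_*)^2\sum_{i,t}Z_{i,t-1}^2.\tag{A.1}$$
Under $P_{\rho_*}$, the first sum has mean zero and variance $O(N)$, and the second has mean $O(N)$. In particular $\mathrm{KL}(P_{\rho_*}\|P_\rho)\le CN(\rho-\rho_*)^2$.

## Proofs of the lower bounds

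### Centering the innovations

**Lemma 1.** *A test of level $\alpha$ for $\mathbb H_0$ or $\mathbb H_0(s,L)$ keeps that level if the innovation vectors of the $T$ periods are independent, exchangeable and finitely supported, whatever their means and variances. If the level is required only for mutually independent innovations, the same holds within that class.*

*Proof.* Let $m_t=\mathbb E\varepsilon_{1,t}$. Independently for each $t$, with probability $q$ replace all period-$t$ innovations by the common value $-(1-q)m_t/q\pm1$, with a fair random sign. Assumptions 2 and 3 then hold, and the rejection probability changes by at most $Tq$. Let $q\to0$. For the second claim, make the replacement independently for each entry. $\square$

I also call such designs null populations below.

### Proof of Theorem 1

Fix a population as in the theorem, and let $F_t$ be the common law of its period-$t$ innovations. Draw independent variables $x_{j,t}\sim F_t$, $j\le n$, and condition on this pool. Since $\rho_0\neq0$ and the $F_t$ are atomless, the $n^t$ numbers $\sum_{k\le t}\rho_0^{t-k}x_{a_k,k}$, $a\in[n]^t$, are almost surely distinct.

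For paths built from the pool, $X_{i,t}$ thus determines $Z_{i,t}$, which determines $Z_{i,1:t}$ and hence $Y_{i,t}$. Only finitely many values occur. So there is an infinitely differentiable, compactly supported function $\tilde Y_{i,t}$ with $Y_{i,t}=\tilde Y_{i,t}(X_{i,t})$ on all these paths.

Now draw each $\varepsilon_{i,t}$ independently and uniformly from the period-$t$ pool. The original outcome functions produce the same data as the functions $\tilde Y_{i,t}$, which satisfy $\mathbb H_0$. By Lemma 1 the rejection probability is at most $\alpha$, and this remains so after averaging over the pool.

Given that no pool index is drawn twice in the same period, the innovations have their original law. A repeat has probability at most $TN^2/n$. The power is therefore at most $\alpha+TN^2/n$. Let $n\to\infty$. $\square$

### Proof of Theorem 2

*Step 1 (the alternative).* Let $\delta=c_0\delta_N$ with $c_0\le1$. Take $X=Z$, $Z_{i,0}=0$ and $Y_{i,t}=\xi_{i,t}+\delta Z_{i,t-1}$. The $\xi_{i,t}$ are i.i.d. $\mathcal N(0,\tau^2)$ and independent of $Z\sim P_{\rho_*}$, with $\tau$ so small that $\mathbb Ee^{|\xi_{i,t}|}<B$. Let $Q$ be the law of the data.

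With probability tending to one, the population obtained by fixing $\xi$ lies in $\mathcal A(\delta)$. It therefore suffices to find a mixture of null populations within total variation distance $\zeta/2$ of $Q$.

If $s\ge1/(2T)$, take $Y=\xi$. Its Kullback–Leibler divergence from $Q$ is at most $CN\delta^2=Cc_0^2$, and Pinsker's inequality finishes the proof. From now on $s<1/(2T)$.

*Step 2 (a static imitation).* Given $\rho$, put $h_1^\rho=0$. For $t\geq2$ put $h^\rho_t=h^+-h^-$, where
$$h^\pm(u)=\max_{b\in[N]^t}\Big(\pm\delta v_b-\tfrac L2|u-u_b|^s\Big)_+ .\tag{A.2}$$
Each of $h^\pm$ is Hölder with exponent $s$ and constant $L/2$, so $h_t^\rho\in\mathcal H$. Moreover $h_t^\rho$ depends on $Z$ only through the orbit of $\varepsilon(\rho)$.

Let $M_\rho$ be the law of the data when $Z\sim P_\rho$ and $Y_{i,t}=\xi_{i,t}+h_t^\rho(Z_{i,t})$. Given $\xi$ and the orbit, the outcome functions are fixed and the innovations are uniformly permuted within periods. Hence $M_\rho$ is a mixture of null populations for every $\rho\in\mathcal R$.

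Given $Z$, the outcomes under $M_\rho$ and $Q$ are normal with covariance $\tau^2I$. Their means differ by the vector with entries $\Delta^\rho_{i,t}=h_t^\rho(Z_{i,t})-\delta Z_{i,t-1}$, which vanish for $t=1$. At $u=Z_{i,t}$, the term $b=\mathbf i$ in (A.2) equals $(\pm\delta Z_{i,t-1})_+$. Thus $h^\pm(Z_{i,t})$ exceeds this value by a nonnegative amount no larger than the largest other term, and
$$|\Delta_{i,t}^\rho|\le\max_{b\neq\mathbf i}\ \delta|v_b|\,\mathbf 1\big\{|Z_{i,t}-u_b|<(2\delta|v_b|/L)^{1/s}\big\}.\tag{A.3}$$

If $b_k\ne i$, then under $P_\rho$ the summand $\rho^{t-k}\varepsilon_{i,k}$ of $Z_{i,t}$ is independent of $(u_b,v_b)$ and of the other summands. So $Z_{i,t}$ has a bounded conditional density given $(u_b,v_b)$. Squaring (A.3) and summing over $b$, $i$ and $t$ gives
$$\mathbb E_{P_\rho}\|\Delta^\rho\|^2\le CN^{T+1}\delta^{2+1/s}=Cc_0^{2+1/s}\ell_N.\tag{A.4}$$
Since $\mathrm{KL}(M_{\rho_*}\|Q)=\mathbb E\|\Delta^{\rho_*}\|^2/(2\tau^2)$, this proves the theorem for known persistence.

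*Step 3 (near orthogonality).* For unknown persistence, let $J=\lfloor N^{1/4}\rfloor$ and $\rho_j=\rho_*\pm j/N$ for $j\le J$, with one sign chosen so that all $\rho_j\in\mathcal R$. Fix two distinct points $\rho,\rho'$ of this grid and work under $P_{\rho_*}$.

The event $E=\{\max_{i,t}|Z_{i,t}|\le\log^2N\}$ has probability tending to one. On $E$, (A.3) shows that $|\Delta_{i,t}^\rho|\le C\delta\log^2N$. It also shows that $\Delta^\rho_{i,t}=0$ unless one of the events
$$F_b(\rho)=\{|Z_{i,t}-u_b(\rho)|<r\},\qquad b\ne\mathbf i,\qquad r=(C\delta\log^2N)^{1/s},$$
occurs.

Because $\varepsilon_{j,k}(\rho)=\varepsilon_{j,k}+(\rho_*-\rho)Z_{j,k-1}$, the variable $u_b(\rho)$ is a linear form in the independent innovations. Its coefficient on $\varepsilon_{j,k}$ is $\rho^{t-k}\mathbf 1\{b_k=j\}+O(|\rho-\rho_*|)$. Using $\varepsilon_{i,k}$ with $b_k\neq i$ gives $\mathbb P(F_b(\rho))\le Cr$.

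Call $b$ *regular* if $t=T$, no coordinate of $b$ equals $i$, and $b_{T-1}\ne b_T$. There are $O(N^{T-1})$ other paths. For regular $b$ and $b'$, conditioning on all units but $i$ gives
$$\mathbb P\big(F_b(\rho)\cap F_{b'}(\rho')\big)\le Cr\;\mathbb P\big(|u_b(\rho)-u_{b'}(\rho')|<2r\big).$$
If $b_k\neq b'_k$ for some $k$, the coefficient of $\varepsilon_{b_k,k}$ in this difference is bounded away from zero, and the last probability is at most $Cr$. If $b=b'$, the coefficient of $\varepsilon_{b_T,T-1}$ is exactly $\rho'-\rho$, and the probability is at most $CNr$. Summing over paths, units and periods,
$$\mathbb E\big[\mathbf 1_E\,|\langle\Delta^\rho,\Delta^{\rho'}\rangle|\big]\le CN\delta^2(\log N)^4\,\big(N^{T-1}r+N^{2T}r^2\big).$$

Up to logarithmic factors, $N^{T+1}\delta^2r$ is bounded and $N^Tr$ is at most $N^{-(1-2sT)/(2s+1)}$. So the right side is at most $N^{-2\kappa}$ for large $N$, for some $\kappa\in(0,1/8)$ that depends only on $s$ and $T$.

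*Step 4 (mixing over the persistence).* Let $M=J^{-1}\sum_jM_{\rho_j}$ and
$$\tilde\Delta^j=\Delta^{\rho_j}\,\mathbf 1\{\|\Delta^{\rho_j}\|^2\le\kappa\tau^2\log N\}.$$
Let $\tilde M$ be obtained from $Q$ by adding $\tilde\Delta^j$ to the outcomes, with $j$ uniform on $[J]$.

By (A.4) and Markov's inequality, the truncation occurs with $P_{\rho_j}$-probability at most $Cc_0^{2+1/s}$. By (A.1), $\max_j\mathrm{TV}(P_{\rho_j},P_{\rho_*})\to0$. Hence $\mathrm{TV}(M,\tilde M)\le Cc_0^{2+1/s}+o(1)$.

Given $Z$, the $\chi^2$ divergence of $\tilde M$ from $Q$ is
$$\frac1{J^2}\sum_{j,l}\Big(e^{\langle\tilde\Delta^j,\tilde\Delta^l\rangle/\tau^2}-1\Big)\le\frac{N^\kappa}{J}+\frac{N^\kappa}{\tau^2J^2}\sum_{j\neq l}|\langle\Delta^{\rho_j},\Delta^{\rho_l}\rangle|,$$
where I used $e^x-1\le|x|e^{|x|}$. By Step 3 this tends to zero in probability. The two laws share the marginal of $Z$, so $\mathrm{TV}(\tilde M,Q)\to0$. Taking $c_0$ small completes the proof. $\square$

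### Proof of Proposition 1

Repeat Steps 1 and 2 at $\rho=\rho_*$. The construction in Step 2 is valid for every $s\in(0,1]$.

For (i), restrict the maximum in (A.2) to the $N$ own paths. Given $\xi$ and the unordered set of these paths, the responses are fixed and the paths are exchangeable. The bound (A.4) becomes $CN^2\delta^{2+1/s}$.

For (ii), draw a pool of $n=\lceil4TN^2/\zeta\rceil$ values per period from $f$, and take the maximum in (A.2) over the $n^t$ paths of the pool. Sampling the innovations from the pool with replacement gives a mixture of nulls with independent innovations. Sampling without replacement changes the law by at most $\zeta/4$ in total variation and makes $Z\sim P_{\rho_*}$. The bound (A.4) becomes $CNn^T\delta^{2+1/s}$.

In both cases the bound is arbitrarily small when $\delta$ is a small multiple of the stated rate. $\square$

## Proofs of the inference results

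### A permutation inequality

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_T$ be independent uniform permutations of $[N]$, and let $\phi_i:[N]^T\to\mathbb R$. Put $U=\sum_i\phi_i(\sigma_1(i),\dots,\sigma_T(i))$, $\nu=\sum_i\operatorname{av}\phi_i^2$ and $\bar\phi=\max_{i,a}|\phi_i(a)|$. Then $\mathbb EU=\sum_i\operatorname{av}\phi_i$, $\operatorname{Var}U\le2\nu$, and for $x>0$,*
$$\mathbb P\big(|U-\mathbb EU|>4\sqrt{\nu x}+4\bar\phi x\big)\le2e^{-x}.$$

*Proof.* Theorem 1.1 of Carlen et al. (2006) states that, for a uniform permutation $\sigma$ and nonnegative functions $F_i$ on $[N]$,
$$\mathbb E\prod_iF_i(\sigma(i))\le\prod_i\Big(N^{-1}\sum_jF_i(j)^2\Big)^{1/2}.$$
Applying it to $\sigma_T,\dots,\sigma_1$ in turn gives
$$\mathbb Ee^{\theta(U-\mathbb EU)}\le\prod_i\big(\operatorname{av}e^{2\theta(\phi_i-\operatorname{av}\phi_i)}\big)^{1/2}.$$
Comparing second-order terms at $\theta=0$ gives the variance bound. For $|\theta|\le1/(4\bar\phi)$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ bounds the right side by $e^{2\theta^2\nu}$. Chernoff's bound with $|\theta|=\min\{\sqrt{x/(2\nu)},1/(4\bar\phi)\}$ gives the tail bound. $\square$

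### Proof of Theorem 3

Take $\rho=\rho_0$ and condition on the orbit of $\varepsilon$, labeling paths through a fixed element of the orbit. Then $u_a$, $w_a$, $m$ and $D$ are fixed. By Assumption 3, $S$ is distributed as $U$ in Lemma 2, with $\phi_i(a)=w_a\,y_{i,T}(\rho_0^TZ_{i,0}+u_a)$.

The function $u\mapsto N^{-1}\sum_iy_{i,T}(\rho_0^TZ_{i,0}+u)$ lies in $\mathcal H$, so the conditional mean of $S$ is at most $D$ in absolute value. Since $w_a^2\le|w_a|$, the conditional variance is at most
$$V_0=\frac{2m}N\sum_i\sup_{|u|\le2}y_{i,T}(\rho_0^TZ_{i,0}+u)^2 .$$
Because $y_{i,T}\in\mathcal H$, we have $V_0\le V$ for every realization. Chebyshev's inequality gives $\mathbb P(p(\rho_0)\le\alpha-\gamma)\le\alpha-\gamma$. (If $V_0=0$, then $|S|\le D$ and $p(\rho_0)=1$.)

Next condition on the earlier periods and on the unordered period-$T$ innovations. Under a uniform permutation, a sample correlation has second moment $1/(N-1)$ whenever it is defined. Markov's inequality gives $\mathbb P(\rho_0\notin\mathcal C)\le\gamma$. Rejection requires $\rho_0\notin\mathcal C$ or $p(\rho_0)\le\alpha-\gamma$. $\square$

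### Two lemmas on the weights

Let $I_N=\{\rho:|\rho-\rho_*|\le K_0N^{-1/2}\}$ for a fixed $K_0$, on which constants may now depend. A bound holds *with overwhelming probability* if, for every $A>0$ and with constants depending on $A$, it fails with $P_\rho$-probability at most $N^{-A}$ for all large $N$ and all $\rho\in I_N$. The weights are computed at the same $\rho$.

**Lemma 3.** *If $s<1/(2T)$, then $m\ge c\,\ell_N/\delta_N^2$ with overwhelming probability.*

*Proof.* Here $N^T\eta\to0$, while $N^{T+1}\eta=\ell_N/\delta_N^2$ exceeds a positive power of $N$. Say that a number *hits site* $k$ if it lies in $[k\eta-\eta/2,k\eta+\eta/2)$.

*Claim.* Let $\mathcal V\subset[-C,C]$ have at most $N^{T-1}$ points, any two at least $c\eta$ apart. Let $\mathcal K\subset\{k:|k\eta|\le3\}$, and let $x_1,\dots,x_n$ be i.i.d. from $f$, with $N/3\le n\le N$. Outside an event of probability $\exp(-cN\eta|\mathcal K|)$, the sets $\mathcal V+x_j$ together hit at least $cN\eta|\mathcal V||\mathcal K|$ sites of $\mathcal K$.

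To prove the claim, note that $\mathcal V+x_j$ hits a given site with probability at least $c\eta|\mathcal V|$, because $\mathcal V$ is separated and $f$ is bounded below on compact sets. Let $W_j\in[0,1]$ be the number of sites of $\mathcal K$ first hit at step $j$, divided by $|\mathcal V|$. Set $W_j=1$ instead if half of $\mathcal K$ was hit before step $j$.

Then $\mathbb E[W_j\mid x_1,\dots,x_{j-1}]\ge\mu:=c\eta|\mathcal K|$, so the conditional mean of $e^{-W_j}$ is at most $e^{-\mu/2}$. It follows that $\mathbb P(\sum_jW_j\le n\mu/4)\le e^{-n\mu/4}$. Off this event, at least $\min\{|\mathcal K|/2,\,n\mu|\mathcal V|/4\}$ sites are hit. Since $N\eta|\mathcal V|\le1$, the claim follows.

Now apply the claim period by period, conditioning on the innovations already used. Start from $\mathcal V_0=\{0\}$.

For $1\le t\le T-2$, use $\mathcal V=\rho\mathcal V_{t-1}$, the period-$t$ innovations and $\mathcal K=\{k:|k\eta|\le1\}$. Keep one value from every second site that is hit. This gives an $\eta$-separated set $\mathcal V_t$ of at least $cN^t$ period-$t$ values of recombined paths.

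In period $T-1$, do the same with each of the sets $\mathcal K=\{k:|k\eta\mp2|\le1/4\}$. This gives $\eta$-separated sets $\mathcal V^\pm$ of at least $cN^{T-1}$ values of $v_a$, on which $\chi^\pm\ge1/2$.

In period $T$, split the units into two halves. With the first half and $\mathcal V=\rho\mathcal V^+$, a set $\mathcal K^+\subset\{k:|k\eta|\le1/2\}$ of at least $cN^T$ sites is hit. With the second half and $\mathcal V=\rho\mathcal V^-$, at least $cN^{2T}\eta$ sites of $\mathcal K^+$ are hit.

At each of these last sites, $n_k^\pm\ge1/4$ and $\Lambda(k\eta)\ge1/2$, so $\psi_k^+n_k^+\ge1/48$. Hence $m\ge cN^{T+1}\eta$. The total failure probability is at most $C\exp(-cN^{T+1}\eta)$. $\square$

**Lemma 4.** *Let $s\ge1/(2T)$. There is a compactly supported Lipschitz function $w^0:\mathbb R^2\to[-1,1]$, not depending on $N$ or $\rho$, such that with overwhelming probability*
$$\operatorname{av}|w_a-w^0(u_a,v_a)|\le C\sqrt{\log N/N},\qquad m\ge cN,\qquad D\le C\sqrt N .$$

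*Proof.* Here $\eta=N^{-1/2}$. The class $\mathcal H$ grows as $s$ falls, so we may take $s=1/(2T)$. I use the inequality of McDiarmid (1989): if a function of $n$ independent variables changes by at most $d$ when one variable changes, then it exceeds its mean by more than $d\sqrt{nx/2}$ with probability at most $e^{-x}$. Changing one of the $NT$ innovations affects a fraction $1/N$ of the paths.

*Step 1 (a variance bound).* If $0\le G\le1$ is supported on an interval of length $x$, then
$$\operatorname{Var}\big(\operatorname{av}G(u_a)\chi^\pm(v_a)\big)\le C\big(x^2/N+x/N^T\big).\tag{A.5}$$
Indeed, paths that share no innovation are independent. Distinct paths that share one make up at most a fraction $T/N$ of all pairs. Their covariance is at most $Cx^2$, since the endpoint of one has a bounded density given the other path. Identical pairs make up a fraction $N^{-T}$ and contribute at most $Cx$ each.

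*Step 2 (the limiting weights).* Let $q_\rho^\pm(u)=\mathbb E_{P_\rho}[\chi^\pm(v_a)f(u-\rho v_a)]$, so that $\mathbb E[G(u_a)\chi^\pm(v_a)]=\int Gq^\pm_\rho$. On $[-2,2]$, the functions $q^\pm=q^\pm_{\rho_*}$ are positive and Lipschitz, and $|q_\rho^\pm-q^\pm|\le C\eta$ for $\rho\in I_N$. Define
$$\psi^\pm=\frac{\Lambda\, q^\mp}{q^++q^-},\qquad w^0(u,v)=\psi^+(u)\chi^+(v)-\psi^-(u)\chi^-(v).$$

Put $x_k^\pm=n_k^\pm/(N^T\eta)$ and $R=\eta\sum_\pm\sum_{|k\eta|\le1}|x_k^\pm-q^\pm(k\eta)|$. Each $x_k^\pm$ has mean $q^\pm(k\eta)+O(\eta)$. By (A.5) and $T\ge2$, its standard deviation is $O(\eta)$. So $\mathbb ER\le C\eta$. One innovation changes $R$ by at most $2/N$, and therefore $R\le C\sqrt{\log N/N}$ with overwhelming probability.

For $|k\eta|\le1$, direct subtraction gives
$$(x_k^++x_k^-)\,|\psi_k^\pm-\psi^\pm(k\eta)|\le\frac1{N^T\eta}+2|x_k^+-q^+(k\eta)|+2|x_k^--q^-(k\eta)|.$$
For other $k$, both $\psi_k^\pm$ and $\psi^\pm(k\eta)$ vanish. Hence
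$$N^{-T}\sum_\pm\sum_kn_k^\pm\,|\psi_k^\pm-\psi^\pm(k\eta)|\le C(R+\eta).\tag{A.6}$$
Since $\psi^\pm$ is Lipschitz, the first bound of the lemma follows. So does $m/N=2\int\psi^+q^++O(R+\eta)$, which gives the second.

*Step 3 (the bias).* For $h\in\mathcal H$, let
$$G_h^\pm(u)=\sum_k\psi^\pm(k\eta)\Lambda_k(u)\{h(u)-h(k\eta)\}.$$
Balance within bins and (A.6) give, uniformly in $h$,
$$\operatorname{av}w_ah(u_a)=\operatorname{av}\big\{G_h^+(u_a)\chi^+(v_a)-G_h^-(u_a)\chi^-(v_a)\big\}+O\big(\eta^s(R+\eta)\big).$$
The remainder is $o(N^{-1/2})$ with overwhelming probability. Since $\psi^+q^+=\psi^-q^-$, the average on the right has expectation $O(\eta^{1+s})$.

It remains to bound
$$\Psi^\pm=\sup_{h\in\mathcal H}\Big|\operatorname{av}G_h^\pm(u_a)\chi^\pm(v_a)-\int G_h^\pm q_\rho^\pm\Big| .$$
Each $G_h^\pm$ is supported in $[-2,2]$ and bounded by $L\eta^s$. It is also Hölder with exponent $s$ and constant $C$. For increments longer than $\eta$, this follows from the uniform bound. For shorter ones, it follows because at most three terms change and $\Lambda_k$ has Lipschitz constant $1/\eta$.

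As in Dudley (1969), approximate $G_h^\pm$ by its midpoint values on $2^j$ equal subintervals of $[-2,2]$, for $2^j\le N^T$. Successive approximations differ by at most $C2^{-js}$, and the last has error at most $CN^{-Ts}$. Applying (A.5) to each subinterval and using $s<1/2$,
$$\mathbb E\Psi^\pm\le C\sum_{j\ge0:\,2^j\le N^T}2^{-js}\big(N^{-1/2}+2^{j/2}N^{-T/2}\big)+CN^{-Ts}\le C\big(N^{-1/2}+N^{-Ts}\big).$$
This is $O(N^{-1/2})$ because $Ts=1/2$. One innovation changes $\Psi^\pm$ by at most $2L\eta^s/N$. So, with overwhelming probability, $\Psi^\pm\le CN^{-1/2}+C\eta^s\sqrt{\log N/N}\le CN^{-1/2}$. $\square$

### Proof of Theorem 4

Constants may now depend on $\zeta$. All probability bounds are uniform over $\mathcal A(K\delta_N)$.

*Step 1 (localization).* Let tildes denote demeaning across units. If $\rho\in\mathcal C$, then
$$\Big|\sum_i\varepsilon_{i,T}\tilde Z_{i,T-1}+(\rho_*-\rho)\sum_i\tilde Z_{i,T-1}^2\Big|\le\frac{\|\tilde\varepsilon_{\cdot,T}(\rho)\|\,\|\tilde Z_{\cdot,T-1}\|}{\sqrt{\gamma(N-1)}}.$$
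The first sum and the right side are $O_p(\sqrt N)$, uniformly on $\mathcal R$. The second sum exceeds $cN$ with probability tending to one. So we can choose $K_0$ such that $\mathcal C\subset I_N$ with probability at least $1-\zeta/4$.

*Step 2 (reduction to a grid).* With probability tending to one, $\max_{i,t}|Z_{i,t}|\le N$ and, by the law of large numbers, $V\le Cm$ throughout $I_N$.

On this event, $u_a$, $v_a$, $w_a$, $S$ and $m$ are Lipschitz in $\rho$ with constant at most $N^C$. This holds because $1/\eta$ is at most polynomial in $N$ and $\psi_k^\pm$ has bounded derivatives in $(n_k^+,n_k^-)$. Normalizing $h(0)=0$ in the definition of $D$ likewise gives $|D(\rho)-D(\rho')|\le N^C|\rho-\rho'|^s$.

Hence there is a deterministic grid $\Gamma\subset I_N$ of polynomial size such that, at every point of $I_N$, each of $S$, $m$ and $D$ is within one of its value at the nearest grid point. For known persistence, take $\Gamma=\{\rho_*\}$ instead. For a suitable constant $C_1$, the test then rejects if
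$$|S|\ge D+C_1(\sqrt m+1)\qquad\text{at every }\rho\in\Gamma.\tag{A.7}$$

By (A.1), $\mathcal L=\sup_{\rho\in I_N}dP_{\rho_*}/dP_\rho$ is $O_p(1)$. For any events $F_\rho$,
$$P_{\rho_*}\Big(\bigcup_{\rho\in\Gamma}F_\rho\Big)\le P_{\rho_*}(\mathcal L>N)+N\sum_{\rho\in\Gamma}P_\rho(F_\rho).$$
So a bound that holds with overwhelming probability holds on all of $\Gamma$ at once, with probability tending to one under the true law.

*Step 3 (the signal).* At any $\rho$, we have $S=\sum_i\phi_i(\mathbf i)$, where
$$\phi_i(a)=w_a\big\{\mu_i+\lambda_i(\rho^TZ_{i,0}+u_a)+d_i(\rho^{T-1}Z_{i,0}+v_a)\big\}.$$
Let $\bar S=\sum_i\operatorname{av}\phi_i$. Since $u\mapsto Lu$ belongs to $\mathcal H$, (2) gives
$$|\bar S|\ge K\delta_Nm-(B/L)D.\tag{A.8}$$
Also $|\phi_i(a)|\le|w_a|(|\mu_i|+C)$, with $\sum_i\mu_i^2\le CN$ and $\max_i|\mu_i|\le\log(BN)$. Under $P_\rho$, and given the orbit, Lemma 2 therefore applies to $S-\bar S$ with $\nu\le Cm$ and $\bar\phi\le C\log N$.

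*Step 4 (the case $s<1/(2T)$).* By (2), $D\le L\delta_Nm$. By Lemma 3, with overwhelming probability $m$ exceeds a positive power of $N$ and $\sqrt{m\ell_N}\le C\delta_Nm$.

For known persistence, the variance bound of Lemma 2 gives $|S-\bar S|\le C\sqrt m$ with probability at least $1-\zeta/4$. For unknown persistence, the tail bound gives $|S-\bar S|\le C\sqrt{m\log N}$ with overwhelming probability.

In both cases, (A.8) gives $|S|\ge(K-C)\delta_Nm$ on $\Gamma$, while the right side of (A.7) is at most $C\delta_Nm$. So (A.7) holds for large $K$.

*Step 5 (the case $s\ge1/(2T)$).* Write $S-\bar S=U^0(\rho)+U^1(\rho)$. Here $U^0$ is formed with the weights $w^0(u_a,v_a)$ and $U^1$ with the weights $w_a-w^0(u_a,v_a)$.

By Lemma 4, Lemma 2 applies to $U^1$ with $\nu\le C\sqrt{N\log N}$ and $\bar\phi\le C\log N$. So $|U^1(\rho)|\le\sqrt N$ with overwhelming probability.

The variance bound gives $U^0(\rho_*)=O_p(\sqrt N)$. With the weights $w^0$, the function $\phi_i$ is Lipschitz in $(u_a,v_a,\rho)$ with constant $C(1+|\mu_i|)$. The derivatives of $u_a$ and $v_a$ in $\rho$ are at most $C\sum_tZ^*_{a_t}$ in absolute value, where $Z_j^*=\max_t|Z_{j,t}|$. So $U^0$ is Lipschitz in $\rho$ with constant at most
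$$C\sum_i(1+|\mu_i|)\Big(Z^*_i+\frac1N\sum_jZ_j^*\Big)=O_p(N).$$
It follows that $\sup_{I_N}|U^0|\le C\sqrt N$ with probability at least $1-\zeta/4$.

By (A.8) and Lemma 4, $|S|\ge(cK-C)\sqrt N$ on $\Gamma$, while the right side of (A.7) is at most $C\sqrt N$. Again (A.7) holds for large $K$.

In either case, the excluded events have total probability at most $\zeta/2+o(1)$. $\square$
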